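\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lmm}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{que}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ent}{ent}
\DeclareMathOperator{\mix}{mix}
\DeclareMathOperator{\val}{val}

\title{Sublinear randomness and credible threats in repeated games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much randomness a finitely repeated game requires when the threats that sustain play must be credible. Arthaud (2023) characterized the games whose $n$-fold repetitions have Nash equilibria of entropy $O(1)$, and proved that all other games require entropy $\Omega(n)$. For every finite game and every fixed $d$, we extend this characterization and this 0--1 law to equilibria that remain Nash after up to $d$ rounds of visible deviations. The case $d=0$ is Arthaud's theorem.

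For subgame perfect equilibria the 0--1 law fails. In two-player games with rational payoffs, we show that the least entropy is $O(1)$, $\Theta(\sqrt n)$ or $\Theta(n)$, and we characterize each case. For any number of players, if payoffs are rational and each player has two distinct subgame perfect payoffs in some repetition, it is $\Theta(n)$, $\Theta(\sqrt n)$, $\Theta(\log n)$ or $O(\log n/\log\log n)$. Linear programs on the stage game then tell which regime holds, and also whether boundedly many randomized rounds suffice. Every regime occurs with at most three players.
\end{abstract}

\tableofcontents

\section{Introduction}
This paper concerns the randomness needed for equilibrium play when a finite game $G$ is repeated $n$ times. Playing a mixed equilibrium of $G$ in each round consumes entropy proportional to $n$. Budinich and Fortnow~\cite{BF} showed that this cannot be avoided in matching pennies. Hub\'a\v{c}ek, Naor and Ullman~\cite{HNU} gave one general condition under which it cannot be avoided, and another under which a constant amount suffices on the equilibrium path.

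Arthaud~\cite{Art} then characterized the games that have Nash equilibria using $O(1)$ entropy along every history, and proved a 0--1 law: every other game needs $\Omega(n)$. The equilibria behind that theorem answer a deviation by minmaxing the deviator until the game ends. The punishers may lose an amount linear in $n$ by doing so, and nothing induces them to carry out the threat. This raises three questions.

\begin{que}\label{q:depth}
Which games have constant-entropy equilibria whose threats stay credible through a given number of deviations?
\end{que}
\begin{que}\label{q:law}
Does the 0--1 law hold for subgame perfect equilibria (SPE), whose threats are credible after every history?
\end{que}
\begin{que}\label{q:rates}
If not, which growth rates are possible, and how does the stage game determine the rate?
\end{que}

\subsection{Our results}
Call a strategy profile \emph{$d$-perfect} if it is a Nash equilibrium after every history that contains at most $d$ outcomes of probability zero. Our first result answers Question~\ref{q:depth}. It contains the main theorem of~\cite{Art} as the case $d=0$.

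\begin{thm}[Informal version of Theorem~\ref{thm:depth}]
Fix any finite game and any $d\ge0$. Suppose that some mixture of pure profiles gives every player at least their pure minmax, and that a player fails to best respond in these profiles only if they can be rewarded by a $d$-perfect equilibrium. Then there are $d$-perfect equilibria of entropy $O(1)$. Otherwise all $d$-perfect equilibria have entropy $\Omega(n)$.
\end{thm}

The constants depend on $d$, and the answer to Question~\ref{q:law} is negative. Our main result addresses Question~\ref{q:rates}. Call a player \emph{responsive} if some repetition of $G$ has two SPE that pay this player differently. For instance, every player is responsive under the hypothesis of Beno\^it and Krishna~\cite{BK} that each player has two distinct Nash payoffs in $G$.

\begin{thm}[Informal version of Theorem~\ref{thm:general}]
Suppose that payoffs are rational and all players are responsive. The least entropy of an SPE of the $n$-fold repetition is $\Theta(n)$, $\Theta(\sqrt n)$, $\Theta(\log n)$ or $O(\log n/\log\log n)$. Linear programs on $G$ determine which alternative holds. They also determine whether there are SPE that randomize in only $O(1)$ rounds of every history. With at most three players, this last property is equivalent to the existence of SPE of entropy $O(1)$.
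\end{thm}

Under these hypotheses, the single gap of the 0--1 law is thus replaced by several. Entropy $o(n)$ can be reduced to $O(\sqrt n)$, entropy $o(\sqrt n)$ to $O(\log n)$, and entropy $o(\log n)$ to $O(\log n/\log\log n)$.

\paragraph{Two-player games}
For two players we do not need responsiveness.

\begin{thm}[Informal version of Theorem~\ref{thm:two}]
In every two-player game with rational payoffs, the least entropy of an SPE is $O(1)$, $\Theta(\sqrt n)$ or $\Theta(n)$, and each case is characterized by a necessary and sufficient condition.
\end{thm}

Example~\ref{ex:sqrt} is a $3\times4$ game that needs entropy $O(1)$ for each fixed $d$, but $\Theta(\sqrt n)$ for subgame perfection.

\paragraph{What is left open}
Our SPE classification does not cover irrational payoffs, or games with three or more players of whom some are not responsive. In one sublogarithmic case, Theorem~\ref{thm:general}(iv), we do not find the exact order of the entropy. With four or more players we do not decide whether it is bounded in that case.

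\paragraph{Roadmap}
Definitions are in Section~\ref{sec:prelim}. Section~\ref{sec:two} treats SPE with two players, Section~\ref{sec:depth} treats $d$-perfect equilibria, and Section~\ref{sec:general} treats SPE with any number of players. The proofs are in the appendices.

\subsection{Our techniques: paying for punishments}
Our equilibria consist of a pure main phase followed by a final phase in which players may randomize. If all players are responsive, a final phase of length $O(B)$ can adjust payoffs by any vector of size at most $B$ in the lattice of payoff differences. The question is how large $B$ must be.

The difficulty comes from a player who must be held to their pure minmax on average, and who receives exactly that payoff, whatever they do, while being minmaxed. Minmaxing such a player costs them nothing. It only suspends their opportunities to deviate. Each deviation must therefore be fined in the final phase, and suspensions must be long enough to keep the total fine small. If a suspension lasts $L$ rounds and the punishers can only be repaid in the final phase, then $B\approx L+n/L$, which gives $\sqrt n$. If the punishers can afford a suspension lasting a constant fraction of the remaining time, there are only $O(\log n)$ fines.

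The lower bounds must also handle equilibria that randomize slightly in very many rounds. We minimize a player's payoff \emph{plus a multiple of the entropy} over equilibria of length $k$. This minimum $f(k)$ is nondecreasing and satisfies
\[
f(k)\ge \E f(\tau-1)+1,
\]
where $\tau$ is the random number of rounds left when the suspension ends. The incentives of the other players keep $\tau$ from being much smaller than $k$, and so force $f$ to grow.

\subsection{Further related work}
The closest work is~\cite{Art}. From it we take the model, the two-phase structure, the scheduling of pure profiles with bounded error, and the comparison of a low-entropy round with a nearby pure profile. Our proof of Theorem~\ref{thm:depth} adds an induction on $d$ to that argument.

\paragraph{Credibility and randomness}
It is remarked in~\cite{HNU} that the construction of~\cite{BK} yields randomness-efficient SPE when each player has two distinct Nash payoffs. That remark accompanies a theorem on the entropy used along the equilibrium path. Like the main theorem of~\cite{Art}, we count entropy along all histories. For this measure, Example~\ref{ex:sqrt} shows that distinct Nash payoffs do not give constant-entropy SPE, even when constant-entropy Nash equilibria exist. Degrees of partial subgame perfection were introduced by Kalai and Neme~\cite{KN}, and our $d$-perfection follows their idea.

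\paragraph{Finite-horizon folk theorems}
Limit payoff sets are studied in~\cite{GD} for Nash equilibria and in~\cite{BK,Smi,DJ} for SPE. We use several tools from this literature: final reward phases~\cite{BK}, punishment paths that restart after each deviation~\cite{Abr}, player-specific punishment vectors~\cite{ADS}, and the effective minmax of players with equivalent utilities~\cite{Wen}. Our intermediate rates arise only when no feasible payoff is strictly above every pure effective minmax, so that the usual constructions have no slack.

\paragraph{Other models of limited randomness}
Neyman and Okada~\cite{NO} and Gossner and Vieille~\cite{GV} determine what a player with limited randomness can guarantee in a repeated zero-sum game. Orzech and Rinard~\cite{OR} study the space needed to represent equilibrium distributions in one-shot games.

\section{Preliminaries}\label{sec:prelim}
The game $G$ has $m\ge2$ players, finite action sets $S_i$, pure profiles $S=\prod_iS_i$, and payoffs $u:S\to\R^m$. For a mixed profile $x$, let
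\[
b_i(x)=\max_{a\in S_i}u_i(a,x_{-i}).
\]
Player $i$ \textbf{best responds} in $x$ if $u_i(x)=b_i(x)$. Their \textbf{minmax} is $\tilde v_i=\min_xb_i(x)$, and their \textbf{pure minmax} is $v_i=\min_{s\in S}b_i(s)$. Let $\Delta=\max_i(\max u_i-\min u_i)$. Vector inequalities are coordinatewise, and a scalar added to a vector is added to each coordinate. Hidden constants depend only on $G$, and on $d$ where it appears.

In the repeated game $G^n$, realized actions are public, distributions are not, and there is no public randomization. A profile $\sigma$ assigns a mixed profile $\sigma(h)$ to each history $h$ of length less than $n$. We write $\sigma|h$ for its continuation after $h$, and $h_k$ for the first $k$ rounds of $h$. The vector $U(\sigma)$ is the expected \emph{total} payoff, and
\[
U_i^*(\sigma)=\max_{\sigma_i'}U_i(\sigma_i',\sigma_{-i}).
\]
The profile $\sigma$ is a Nash equilibrium if $U(\sigma)=U^*(\sigma)$, and an \textbf{SPE} if every $\sigma|h$ is a Nash equilibrium. The game $G^0$ has a single profile, with payoff $0$. The \textbf{concatenation} of two profiles plays one and then the other, the second ignoring the history of the first. Both $U$ and $U^*$ add under concatenation.

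\begin{defi}
Let $\chi(x)$ be either the total Shannon entropy of $x_1,\dots,x_m$ in bits, or the indicator that $x$ is not pure. The \textbf{cost} of a profile of $G^n$ is
\[
\chi(\sigma)=\max_{h\in S^{n-1}}\sum_{k=0}^{n-1}\chi(\sigma(h_k)).
\]
It is called the \textbf{entropy} of $\sigma$ in the first case and its number of \textbf{mixing rounds} in the second. The minima of these costs over the SPE of $G^n$ are denoted $\ent(n)$ and $\mix(n)$.
\end{defi}

The minima exist because both costs are lower semicontinuous and the SPE form a nonempty compact set. In~\cite{Art} the maximum over $h$ is taken separately for each player, which changes the entropy by a factor of at most $m$. Passing to subgames shows that $\ent$ and $\mix$ are nondecreasing. Moreover,
\begin{equation}\label{eq:compare}
\ent(n)\le \mix(n)\log_2|S|,\qquad \mix(n)\le n.
\end{equation}

\begin{defi}
Player $i$ is \textbf{responsive} if some $G^{k}$ has two SPE with different payoffs for $i$. We denote by $P$ the set of pure profiles in which every nonresponsive player best responds.
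\end{defi}

\section{Two-player games}\label{sec:two}
With two players there is exactly one rate between constant and linear. The following theorem is proved in Appendix~\ref{app:two}.

\begin{thm}\label{thm:two}
Let $G$ be a two-player game with rational payoffs. Consider the following conditions.
\begin{itemize}
\item[(A)] $P\neq\emptyset$, and some $p\in\conv u(P)$ has $p_i\ge\min_{s\in P}b_i(s)$ for every responsive player $i$.
\item[(B)] Both players are responsive, $\{p\in\conv u(S):p\ge v\}=\{v\}$, and there is a player $i$ such that every $s\in S$ with $b_i(s)=v_i$ has $u_i(s)=v_i$ and $u_{3-i}(s)<v_{3-i}$.
\end{itemize}
If (A) fails, $\ent(n)$ and $\mix(n)$ are $\Theta(n)$. If (A) and (B) hold, they are $\Theta(\sqrt n)$. If (A) holds and (B) fails, they are $O(1)$.
\end{thm}

\begin{exa}\label{ex:sqrt}
Let player~1 choose a row and player~2 a column of
\[
\begin{array}{c|cccc}
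 &1&2&3&4\\\hline
1&(0,0)&(1,-1)&(-2,-2)&(0,-2)\\
2&(1,-1)&(0,0)&(2,-2)&(0,-2)\\
3&(-2,-2)&(2,-2)&(0,0)&(0,-2)
\end{array}
\]
Uniform play on $\{1,2\}^2$ and uniform play on $\{2,3\}^2$ are Nash equilibria, with payoffs $(\frac12,-\frac12)$ and $(1,-1)$. Both players are therefore responsive. We have $v=(0,0)$ and $u_1+u_2\le0$, so $v$ is the only feasible payoff that is at least $v$. Finally, $b_1(s)=0$ exactly in column~4, where the payoff is $(0,-2)$. Hence $\ent(n)=\Theta(\sqrt n)$.

If column~4 is deleted, both players stay responsive but $v_1=1$. Then (A) fails and $\ent(n)=\Theta(n)$.
\end{exa}

\section{Boundedly many deviations}\label{sec:depth}
In this section $G$ is an arbitrary finite game with real payoffs.

\begin{defi}
A round of a history is a \textbf{surprise} if its outcome has probability zero under the mixed profile that $\sigma$ prescribes for it. For $d\ge-1$, the profile $\sigma$ is \textbf{$d$-perfect} if $\sigma|h$ is a Nash equilibrium whenever $h$ has at most $d$ surprises.
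\end{defi}

Every profile is $(-1)$-perfect. The $0$-perfect profiles are the Nash equilibria, since a Nash equilibrium remains one after any history of positive probability. The SPE are the profiles that are $d$-perfect for all $d$.

\begin{defi}
For $d\ge0$, player $i$ is \textbf{$d$-rewardable} if some $G^k$ has a $d$-perfect profile $\sigma$ and a $(d-1)$-perfect profile $\sigma'$ with $U_i(\sigma)>U_i^*(\sigma')$. Let $P^{(d)}$ be the set of pure profiles in which all players who are not $d$-rewardable best respond, and let
\[
F^{(d)}=\{p\in\conv u(P^{(d)}):p\ge v\}.
\]
\end{defi}

The next theorem is proved in Appendix~\ref{app:depth}.

\begin{thm}\label{thm:depth}
Fix a finite game $G$ and an integer $d\ge0$. For every $p\in F^{(d)}$ and every $n$, the game $G^n$ has a $d$-perfect equilibrium with $O(1)$ mixing rounds and total payoff $np+O(1)$. If $F^{(d)}=\emptyset$, every $d$-perfect equilibrium of $G^n$ has entropy $\Omega(n)$.
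\end{thm}

\paragraph{The case $d=0$}
The minimum of $U_i^*$ over all profiles of $G^k$ is $k\tilde v_i$. So a player is $0$-rewardable exactly when some Nash equilibrium of some repetition pays them more than their minmax on average. By concatenation, one equilibrium does this for all such players. Thus $F^{(0)}\ne\emptyset$ is the condition of the main theorem of~\cite{Art}.

\paragraph{Responsive players}
A responsive player is $d$-rewardable for every $d$. If all players are responsive, then $F^{(d)}=F^{(0)}$, and Arthaud's condition already gives constant entropy for every fixed $d$. This applies to the $3\times4$ game of Example~\ref{ex:sqrt}.

\section{General case}\label{sec:general}
We return to SPE, now with any number of players. Assume that payoffs are rational and all players are responsive. In particular no $u_i$ is constant.

Two players are \textbf{equivalent} if the utility of one is a positive affine transformation of the other's. Rescale so that all members of an equivalence class $C$ have the same utility $u_C$, and index payoff vectors by classes. Put $b_C=\max_{i\in C}b_i$. The number $\min_{s\in S}b_C(s)$ is the pure effective minmax of $C$~\cite{Wen}; it equals $v_i$ when $C=\{i\}$. By shifting and scaling, we may assume that
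\[
\text{all payoffs are integers}\qquad\text{and}\qquad\min_{s\in S}b_C(s)=0\ \text{ for every class }C.
\]
Define
\begin{align*}
K&=\conv u(S), & F&=\{p\in K:p\ge0\},\\
M_C&=\{s\in S:b_C(s)=0\},\quad K_C=\conv u(M_C), & F_C&=\{p\in K_C:p\ge0\}.
\end{align*}
Thus $M_C$ consists of the pure profiles in which $C$ is minmaxed. We have $u_C\le0$ on $M_C$, and $b_C\ge1$ on $S\setminus M_C$.

\begin{defi}
Suppose that $F\ne\emptyset$.
\begin{itemize}
\item A class $C$ is \textbf{tight} if $p_C=0$ for all $p\in F$, and \textbf{slack} otherwise.
\item A class $C$ is \textbf{flat} if $u_C=0$ on $M_C$.
\item A class $C$ is \textbf{blocked} if it is flat and no $q\in K_C$ is nonnegative on all tight classes.
\item For flat classes $C$ and $D$, write $C\to D$ if $F_C\neq\emptyset$ and $q_D=0$ for all $q\in F_C$. A flat class is \textbf{critical} if it can be reached from a tight flat class by zero or more arrows.
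\end{itemize}
\end{defi}

All these properties can be read off $O(m^2)$ linear programs of size polynomial in that of $G$. The following theorem is proved in Appendix~\ref{app:general}.

\begin{thm}\label{thm:general}
Let $G$ be an $m$-player game with rational payoffs in which every player is responsive. Then the first applicable case below holds.
\begin{itemize}
\item[(i)] If $F=\emptyset$, then $\ent(n)$ and $\mix(n)$ are $\Theta(n)$.
\item[(ii)] If some tight class is blocked, they are $\Theta(\sqrt n)$.
\item[(iii)] If some tight flat class $C$ has $F_C=\emptyset$, they are $\Theta(\log n)$.
\item[(iv)] If some critical class $C$ has $F_C=\emptyset$, they are $O(\log n/\log\log n)$, and $\mix(n)\to\infty$. This case requires $m\ge3$. When $m=3$,
\[
\mix(n)=\Theta\!\left(\frac{\log n}{\log\log n}\right)\qquad\text{and}\qquad
\ent(n)=\Omega\!\left(\sqrt{\frac{\log n}{\log\log n}}\right).
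\]
\item[(v)] Otherwise, they are $O(1)$.
\end{itemize}
\end{thm}

When no two players are equivalent, $F$ is the set $F^{(0)}$ of Section~\ref{sec:depth}. This gives a direct comparison with~\cite{Art}.

\begin{cor}
Suppose that payoffs are rational, all players are responsive, and no two are equivalent. If the games $G^n$ have Nash equilibria of entropy $o(n)$, they have SPE with $O(\sqrt n)$ mixing rounds. If in addition no tight player is flat, they have SPE with $O(1)$ mixing rounds.
\end{cor}

Example~\ref{ex:sqrt} realizes cases (i) and (ii). Any game satisfying the hypotheses and having a pure Nash equilibrium falls in case (v). The other two cases occur with three players.

\begin{exa}
Add to the $3\times4$ game of Example~\ref{ex:sqrt} a third player with actions \emph{in} and \emph{out}. Keep $(u_1,u_2)$ unchanged in columns 1--3. In column~4, let $(u_1,u_2)$ be $(0,0)$ under \emph{in} and $(1,-2)$ under \emph{out}. Consider two choices of $u_3$.
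\begin{itemize}
\item[(a)] \emph{In} pays $-1$. \emph{Out} pays $1$ in cell $(1,1)$ and $0$ elsewhere.
\item[(b)] \emph{In} pays $0$. \emph{Out} pays $2$ in cell $(1,1)$, $0$ in cell $(1,3)$, and $1$ elsewhere.
\end{itemize}
In both games, the two equilibria of Example~\ref{ex:sqrt} remain equilibria when player~3 plays \emph{out}, and they pay every player differently. No two players are equivalent, $v=0$, and $u_1+u_2\le0$. Players 1 and 2 are tight and player~3 is slack. Player~2 is not flat. Player~1 is flat, with $M_1$ consisting of the profiles that use column~4 and \emph{in}.

In game (a), $K_1=\{(0,0,-1)\}$, so case (iii) applies. In game (b), $F_1=K_1=\{0\}$, and player~3 is flat with $K_3=\{(-2,-2,0)\}$. Thus $1\to3$ and $F_3=\emptyset$, so case (iv) applies.
\end{exa}

\appendix
\section{Technical lemmas}
The lemmas of this appendix hold for every finite game. For a mixed profile $x$, let $\bar x$ be a pure profile in which each player takes a most likely action.

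\begin{lmm}\label{lmm:round}
For either cost $\chi$, both $|u_i(x)-u_i(\bar x)|$ and $|b_i(x)-b_i(\bar x)|$ are at most $\Delta\chi(x)$. Moreover, there is a constant $\varepsilon_0>0$ such that $\chi(x)\ge\varepsilon_0$ whenever some player best responds in $x$ but not in $\bar x$.
\end{lmm}
\begin{proof}
The entropy of $x_j$ is at least $-\log_2x_j(\bar x_j)\ge1-x_j(\bar x_j)$. So for either cost, a sample of $x$ differs from $\bar x$ with probability at most $\chi(x)$. This gives both bounds. If $i$ best responds in $x$, they imply $b_i(\bar x)-u_i(\bar x)\le2\Delta\chi(x)$, and the left side takes only finitely many positive values.
\end{proof}

\begin{lmm}\label{lmm:track}
There is a constant $\kappa$ with the following property. For every $Q\subseteq S$ and $p\in\conv u(Q)$, some sequence $s_1,s_2,\ldots$ in $Q$ satisfies $\|\sum_{t\le k}u(s_t)-kp\|_\infty\le\kappa$ for all $k$. We say that it \textbf{tracks} $p$.
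\end{lmm}
\begin{proof}
Write $p=\sum_{s\in Q}\alpha_su(s)$ as a convex combination. At step $k$, choose a profile $s$ that has so far been used fewer than $k\alpha_s$ times. One exists because the counts sum to $k-1$. After $k$ steps each count is at most $k\alpha_s+1$. As the counts sum to $k$, each is also at least $k\alpha_s-|S|$.
\end{proof}

\begin{lmm}\label{lmm:sep}
Let $Q$ be a nonempty polytope in a Euclidean space.
\begin{itemize}
\item[(a)] If no point of $Q$ is nonnegative on a given set $I$ of coordinates, there is $\lambda\ge0$, supported on $I$, with $\lambda\cdot q\le-1$ for all $q\in Q$.
\item[(b)] Suppose that $\{q\in Q:q\ge0\}$ is nonempty and that coordinate $j$ vanishes on it. If $t,a\ge0$, $w\in tQ$ and $w\ge-a$, then $w_j\le O(a)$, with a constant depending only on $Q$.
\end{itemize}
\end{lmm}
\begin{proof}
For (a), strictly separate $Q$ from the closed cone of vectors that are nonnegative on $I$, and rescale. For (b), the linear program $\max\{q_j:q\in Q,\ q\ge0\}$ has value $0$. By duality there is $\lambda\ge0$ with $q_j+\lambda\cdot q\le0$ on $Q$. Hence $w_j\le-\lambda\cdot w\le\|\lambda\|_1a$.
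\end{proof}

\begin{lmm}\label{lmm:block}
There are an integer $\ell_0$ and a vector $e_0$ such that, for every $s\in P$, the game $G^{\ell_0}$ has an SPE with payoff $u(s)+e_0$. We call it the \textbf{block} of $s$.
\end{lmm}
\begin{proof}
For each responsive player, choose two SPE of a common length, one better and one worse for that player. Let $\rho$ be the concatenation of $L$ copies of each better one. Obtain $\rho^i$ from $\rho$ by replacing the copies chosen for $i$ with the worse one. Choose the constant $L$ so that $U_i(\rho)-U_i(\rho^i)\ge\Delta$ for every responsive $i$.

The block prescribes $s$. It continues with $\rho^i$ if a responsive player $i$ was the only one to deviate, and with $\rho$ otherwise. Responsive players are deterred in the first round. The others best respond in $s$ and cannot unilaterally affect the continuation.
\end{proof}

\section{Paying for punishments: proofs}\label{app:tools}
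This appendix uses the assumptions and normalization of Section~\ref{sec:general}. A best deviation from a profile in $M_C$ pays class $C$ exactly $0$. So each $u_C$ takes the value $0$, and $|u_C|,|b_C|\le\Delta$. When $F\ne\emptyset$, averaging gives a point $p\in F$ that is positive on every slack class. We fix such a $p$.

\begin{lmm}\label{lmm:alone}
If $F\neq\emptyset$, a flat class cannot be the only tight class.
\end{lmm}
\begin{proof}
Let $C$ be the only tight class. If $u_C(s)>0$, then for small $\varepsilon>0$ the point $(1-\varepsilon)p+\varepsilon u(s)$ lies in $F$ and is positive on $C$, which is impossible. So $u_C\le0$ everywhere, and $M_C=S$. If $C$ were flat, $u_C$ would be constant.
\end{proof}

\subsection{Tools for sufficient conditions}
Let $\Lambda$ be the lattice generated by the integer vectors $u(s)-u(s')$. Define $\nu_C>0$ by $\{z_C:z\in\Lambda\}=\nu_C\Z$. Since $u_C$ takes the value $0$, all its values lie in $\nu_C\Z$. Put $\gamma=\Delta+\max_C\nu_C$.

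\begin{lmm}\label{lmm:final}
For every $B\ge1$ there are an integer $\ell=O(B)$ and a vector $e$ such that $e+z$ is an SPE payoff of $G^\ell$ for every $z\in\Lambda$ with $\|z\|_\infty\le B$.
\end{lmm}
\begin{proof}
Fix $s_0\in S$. Expanding $z$ in a fixed basis of $\Lambda$, we can write $z=\sum_{s\ne s_0}a_s(u(s)-u(s_0))$ with integers $|a_s|\le a$, where the integer $a=O(B)$ does not depend on $z$. All players are responsive, so every profile has a block. Concatenate $a+a_s$ blocks of each $s\ne s_0$, and add blocks of $s_0$ until there are $2a|S|$ in total.
\end{proof}

The next lemma is a lattice form of the player-specific vectors of~\cite{ADS}.

\begin{lmm}\label{lmm:specific}
There are vectors $y^C\in\Lambda$, one for each class, with $y^C_D\ge y^D_D+1$ whenever $C\ne D$.
\end{lmm}
\begin{proof}
On the real span $V$ of $\Lambda$, the coordinates are nonzero linear forms, and no two are positive multiples of each other. Each has a unique minimizer on the Euclidean unit ball of $V$, and these minimizers are distinct. They therefore satisfy $y^C_D>y^D_D$ for $C\neq D$. Multiply them by a large constant and round to nearest points of $\Lambda$. Rounding moves them by a bounded distance.
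\end{proof}

A \textbf{schedule} of length $k$ is a list of pure profiles $s_k,\dots,s_1$, played in that order. Thus $s_t$ is played when $t$ rounds of the schedule remain. Write $W(t)=u(s_1)+\dots+u(s_t)$.

\begin{lmm}\label{lmm:code}
Let $n,B\ge1$, and let $g_C:\{0,\dots,n\}\to\R$ be nondecreasing for each class $C$. Suppose that for each $C$ and each $0\le k\le n$ there are a schedule of length $k$ and an index $0\le j\le k$ such that:
\begin{itemize}
\item[(a)] $W(t)\ge g(t)-B$ for $0\le t\le k$, and $W_C(k)\le g_C(k)+B$;
\item[(b)] $s_t\in M_C$ for $j<t\le k$;
\item[(c)] $W_C(t)-g_C(t)\ge W_C(k)-g_C(k)+\gamma$ for $1\le t\le j$.
\end{itemize}
Then $\mix(n)=O(B)$.
\end{lmm}
\begin{proof}
Let $\hat g_C(k)$ be $g_C(k)$ rounded down to a multiple of $\nu_C$. This function is nondecreasing. For the schedule indexed by $(C,k)$, the number $\hat g_C(k)-W_C(k)$ lies in $\nu_C\Z$ and has size $O(B)$ by (a). It is therefore the $C$-coordinate of some $z'\in\Lambda$ of norm $O(B)$. Put
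\[
z^{C,k}=Ly^C+z',\qquad\text{so that}\qquad z^{C,k}_C+W_C(k)=Ly^C_C+\hat g_C(k).
\]
The integer $L=O(B)$ is chosen below. Lemma~\ref{lmm:final} gives one length $\ell=O(B)$ and one vector $e$ such that every $e+z^{C,k}$ is an SPE payoff of $G^\ell$. If $n\le\ell$ we are done by~\eqref{eq:compare}.

Otherwise, begin a main phase of $n-\ell$ rounds with the schedule $(C,n-\ell)$ of an arbitrary class. If exactly one player, of class $D$, deviates when $t$ main rounds remain, start the schedule $(D,t-1)$. Ignore simultaneous deviations. When the main phase ends with schedule $(C,k)$ in force, play the SPE with payoff $e+z^{C,k}$. Only the last $\ell$ rounds can be mixed.

By the one-shot deviation principle, it suffices to check that for each schedule $(C,k)$, each $1\le t\le k$ and each class $D$,
\begin{equation}\label{eq:ic}
z^{C,k}_D+W_D(t)-Ly^D_D\ \ge\ b_D(s_t)+\hat g_D(t-1).
\end{equation}
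If $D\ne C$, then by (a) and Lemma~\ref{lmm:specific} the left side is at least $L+g_D(t)-O(B)$, where the error does not depend on $L$. A large enough $L=O(B)$ gives~\eqref{eq:ic}.

If $D=C$, the left side equals $\hat g_C(k)+W_C(t)-W_C(k)$. For $t>j$, condition (b) gives $b_C(s_t)=0$ and $W_C(t)\ge W_C(k)$, so~\eqref{eq:ic} follows from the monotonicity of $\hat g_C$. For $t\le j$, condition (c) bounds the left side below by $g_C(t)+\gamma-\nu_C\ge\hat g_C(t-1)+\Delta$.
\end{proof}

We now build the schedules. A deviator from one of the classes in a set $Z$ is minmaxed until the next of a fixed list of checkpoints. Any other deviator is minmaxed for $O(B)$ rounds.

\begin{lmm}\label{lmm:check}
Let $Y\subseteq F$ be a finite set containing $p$, and put $c_D=\min_{y\in Y}y_D$. Let $Z$ be a set of flat classes, with a point $q^C\in K_C$ for each $C\in Z$. Let $0=t_0<t_1<\dots<t_r$ be integers with $t_r\ge n\ge1$, and let $B\ge r$. Suppose that:
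\begin{itemize}
\item[(1)] $c_D\ge1/B$ for every flat class $D\notin Z$;
\item[(2)] every $C\in Z$ has $c_C=0$, and also $p_C=0$ if $r>1$;
\item[(3)] $t_{a-1}p+(t-t_{a-1})q^C\ge tc-B$ whenever $C\in Z$, $1\le a\le r$ and $t_{a-1}\le t\le t_a$.
\end{itemize}
Then $\mix(n)=O(B)$.
\end{lmm}
\begin{proof}
Put $\gamma'=\gamma+2\kappa$. For $C\notin Z$, let $g_C(t)=tc_C$. For $C\in Z$, let $g_C(0)=0$ and $g_C(t)=\gamma'a$ when $t_{a-1}<t\le t_a$. These functions are nondecreasing, and $tc\le g(t)\le tc+\gamma'B$. We verify the conditions of Lemma~\ref{lmm:code} with $O(B)$ in place of $B$.

\emph{Schedules for $C\notin Z$.} There is $s^C\in M_C$ with $c_C-u_C(s^C)\ge1/B$. For flat $C$ this is (1). Otherwise some profile in $M_C$ has $u_C\le-1$. Choose $y\in Y$ with $y_C=c_C$, and set $j=\max(0,k-\lceil\gamma'B\rceil)$. Let $s_1,\dots,s_j$ track $y$, and let $s_t=s^C$ for $t>j$. Condition (b) is clear. Since $W(t)=ty+O(B)$ and $y\ge c$, condition (a) holds. For $1\le t\le j$ we have
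\[
W_C(t)-g_C(t)\ge-\kappa\qquad\text{and}\qquad W_C(k)-g_C(k)\le\kappa-\gamma',
\]
which gives (c).

\emph{Schedules for $C\in Z$.} The case $k=0$ is trivial. For $t_{a-1}<k\le t_a$, set $j=t_{a-1}$. Let $s_1,\dots,s_j$ track $p$, and let $s_{j+1},\dots,s_k$ be profiles of $M_C$ that track $q^C$. Then (b) holds. By $p\ge c$ and (3), $W(t)\ge tc-B-2\kappa$ for all $t\le k$. Since $C$ is flat, and either $j=0$ or $p_C=0$, we also have $|W_C(t)|\le\kappa$ for all $t\le k$. This gives (a). It gives (c) as well, because $g_C(k)-g_C(t)\ge\gamma'$ for $t\le j$.
\end{proof}

\begin{prop}\label{prop:upper}
Suppose that $F\ne\emptyset$.
\begin{itemize}
\item[(a)] $\mix(n)=O(\sqrt n)$.
\item[(b)] If no tight class is blocked, $\mix(n)=O(\log n)$.
\item[(c)] If $F_C\ne\emptyset$ for every tight flat class $C$, $\mix(n)=O(\log n/\log\log n)$.
\item[(d)] If $F_C\ne\emptyset$ for every critical class $C$, $\mix(n)=O(1)$.
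\end{itemize}
\end{prop}
\begin{proof}
Let $n$ be large. We apply Lemma~\ref{lmm:check}, taking $B$ to be a large constant times the claimed bound and $r$ to be the least index with $t_r\ge n$. In (a)--(c), $Z$ is the set of tight flat classes. Then (2) holds, and every flat class outside $Z$ is slack.

(a) Take $Y=\{p\}$, arbitrary points $q^C\in K_C$, and $t_a=a\lceil\sqrt n\rceil$. Then $r=O(\sqrt n)$, and (1) holds by the choice of $p$. Condition (3) holds because $t-t_{a-1}=O(\sqrt n)$.

In (b) and (c) we take
\[
Y=\{p\}\cup\{(1-\varepsilon)p+\varepsilon q^C:C\in Z\},
\]
with checkpoints such that $t-t_{a-1}\le\varepsilon t+1$ for $t_{a-1}\le t\le t_a$. The left side of (3) is then within $O(1)$ of a point of $t\conv Y$, so (3) holds.

(b) Choose each $q^C$ nonnegative on the tight classes. For a small constant $\varepsilon>0$, all points of $Y$ are positive on the slack classes. Hence $Y\subseteq F$ and (1) holds. Take $t_a=\lfloor(1+\varepsilon)t_{a-1}\rfloor+1$, so that $r=O(\log n)$.

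(c) Choose $q^C\in F_C$. Put $J=\lceil\sqrt{\log n}\rceil$, $\varepsilon=1-1/J$, and $t_a=J^{a-1}$ for $a\ge1$. Then $Y\subseteq F$ and $c\ge p/J$, which gives (1). Also $r=O(\log n/\log\log n)$.

(d) Let $Z$ be the set of critical classes. No arrow leaves $Z$. By averaging, each $C\in Z$ therefore has a point $q^C\in F_C$ that is positive on all flat classes outside $Z$. These classes are slack, so $p$ is positive on them too. Take $Y=\{p\}\cup\{q^C:C\in Z\}$, $r=1$ and $t_1=n$. Then (1) holds for a constant $B$, (2) holds because $q^C_C=0$, and (3) holds because $q^C\ge c$.
\end{proof}

\subsection{Tools for necessary conditions}
Fix one of the two costs $\chi$ and a number $H\ge1$. Call an SPE \textbf{admissible} if its cost is at most $H$, and suppose that $G^n$ has one. Continuations of admissible equilibria are admissible, so $G^k$ has one for every $k\le n$. With $\mu=\Delta+1$, define
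\[
\val_C(\sigma)=U_C(\sigma)+\mu\chi(\sigma),\qquad
f_C(k)=\min\{\val_C(\sigma):\sigma\text{ admissible in }G^k\}.
\]
The minimum is attained by compactness and lower semicontinuity. We have $f_C(0)=0$, and we set $f_C(-1)=-1$. A mixed profile $x$ is \textbf{quiet} for $C$ if $\bar x\in M_C$ and $\chi(x)<1$.

\begin{lmm}\label{lmm:step}
The function $f_C$ is nondecreasing. Every admissible $\sigma$ of $G^k$ has the following properties.
\begin{itemize}
\item[(a)] If $k\ge1$ and the first round of $\sigma$ is not quiet for $C$, then $\val_C(\sigma)\ge f_C(k-1)+1$.
\item[(b)] $U_C(\sigma)\ge f_C(k)-\mu H\ge-\mu H$.
\item[(c)] If $F\ne\emptyset$ and $C$ is tight, then $|U_C(\sigma)|=O(H)$ and $f_C(k)=O(H)$.
\end{itemize}
\end{lmm}
\begin{proof}
Let $k\ge1$, and let $x$ be the first mixed profile of $\sigma$. No member of $C$ gains by playing a best response to $x$ and conforming afterwards. Hence $U_C(\sigma)\ge b_C(x)+\min_sU_C(\sigma|s)$. Also $\chi(\sigma)\ge\chi(x)+\chi(\sigma|s)$ for every $s$. By Lemma~\ref{lmm:round},
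\[
\val_C(\sigma)\ge b_C(x)+\mu\chi(x)+f_C(k-1)\ge b_C(\bar x)+\chi(x)+f_C(k-1).
\]
The quantity $b_C(\bar x)+\chi(x)$ is nonnegative, and it is at least $1$ unless $x$ is quiet. This proves monotonicity and (a). Part (b) follows from $\chi(\sigma)\le H$ and $f_C(k)\ge f_C(0)=0$. For (c), apply Lemma~\ref{lmm:sep}(b) to $U(\sigma)\in kK$, using (b) for all classes.
\end{proof}

Now fix a flat class $C$. For each $k\le n$, choose an admissible $\sigma$ attaining $f_C(k)$, and let play follow $\sigma$. Let $\tau$ be the number of rounds left, including the current one, when $\sigma$ first prescribes a profile that is not quiet for $C$. Set $\tau=0$ if this never happens. Let $\sigma_\tau$ be the continuation equilibrium at that moment. When the cost counts mixing rounds, quiet profiles are pure, so $\tau$ is deterministic.

A quiet profile $x$ has $u_C(\bar x)=0$, and therefore $u_C(x)+\mu\chi(x)\ge0$. Consequently $\val_C(\sigma|h)\ge\E_{s\sim\sigma(h)}\val_C(\sigma|hs)$ whenever $\sigma(h)$ is quiet. Iterating, and then using Lemma~\ref{lmm:step}(a), gives
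\begin{equation}\label{eq:rec}
f_C(k)\ \ge\ \E\val_C(\sigma_\tau)\ \ge\ \E f_C(\tau-1)+1.
\end{equation}
The convention $f_C(-1)=-1$ covers the event $\tau=0$.

Call a history \textbf{live} if it has positive probability and all profiles prescribed in its past rounds were quiet. The event $\{\tau\le t\}$ is the disjoint union of the live histories with $t$ rounds left. At such a history $h$, apply Lemma~\ref{lmm:round} to each of the next $t-\tau$ rounds. Their costs sum to at most $H$, so
\begin{equation}\label{eq:split}
U(\sigma|h)=w+\E[U(\sigma_\tau)\mid h]+O(H)
\qquad\text{for some }w\in\E[t-\tau\mid h]\,K_C.
\end{equation}
Since $\|U(\sigma_\tau)\|_\infty\le\Delta\tau$, this and Lemma~\ref{lmm:step}(b) give
\begin{equation}\label{eq:w}
\|U(\sigma|h)-w\|_\infty=O(\E[\tau\mid h]+H),\qquad w\ge-O(\E[\tau\mid h]+H).
\end{equation}

\begin{lmm}\label{lmm:growth}
Let $C$ be flat.
\begin{itemize}
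\item[(a)] If $C$ is blocked, then $k\le O(H)\,(f_C(k)+1)$ for all $0\le k\le n$.
\item[(b)] Let $0<\theta\le\frac12$ and $L\ge2$. Suppose that, for every $k\le n$, every live history $h$ with $t\ge L$ rounds left satisfies $\E[\tau\mid h]\ge2\theta t$. Then
\[
\ln(n/L)\le\frac2\theta\,\ln(1/\theta)\,(f_C(n)+1).
\]
When the cost counts mixing rounds, the factor $2/\theta$ can be replaced by $2$.
\end{itemize}
\end{lmm}
\begin{proof}
Suppose that a function $\Psi$ and a number $\beta>0$ satisfy $\E[\Psi(k)-\Psi(\tau-1)]\le\beta$ for every $0\le k\le n$. By~\eqref{eq:rec},
\[
\beta f_C(k)-\Psi(k)\ge\E[\beta f_C(\tau-1)-\Psi(\tau-1)].
\]
Since $-1\le\tau-1<k$, induction on $k$ yields
\begin{equation}\label{eq:pot}
\Psi(k)-\Psi(-1)\le\beta\,(f_C(k)+1).
\end{equation}

(a) Lemma~\ref{lmm:sep}(a) gives $\lambda\ge0$, supported on the tight classes, with $\lambda\cdot q\le-1$ on $K_C$. By Lemma~\ref{lmm:step}(c), $|\lambda\cdot U|=O(H)$ for every admissible equilibrium. So~\eqref{eq:split} at the empty history gives $\E[k-\tau]\le-\lambda\cdot w=O(H)$. Apply~\eqref{eq:pot} with $\Psi(k)=k$ and $\beta=O(H)$.

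(b) Fix $k$. For an integer $L\le t\le k$ with $\P(\tau\le t)>0$, we have
\[
2\theta t\le\E[\tau\mid\tau\le t]\le\theta t+t\,\P(\tau>\theta t\mid\tau\le t).
\]
Hence $\P(\tau\le\theta t)\le(1-\theta)\P(\tau\le t)$. Put $k_0=k$ and $k_{a+1}=\lfloor\theta k_a\rfloor$. Let $N$ be the least $a$ such that $k_a<L$ or $\tau>k_{a+1}$. Then $\P(N\ge a)\le(1-\theta)^a$, so $\E[N+2]\le1/\theta+2\le2/\theta$. If $\tau$ is deterministic, then $N=0$.

Since $L(1-\theta)\ge1$, we have $k_{a+1}+L\ge\theta(k_a+L)$. If $\tau>k_{N+1}$, this gives $\tau+L\ge\theta^{N+1}(k+L)$. If $k_N<L$, the same bound follows from $\tau+L\ge L\ge\theta(k_N+L)$. Finally $k+L\ge\theta(k+1+L)$, so in both cases
\[
\ln\frac{k+1+L}{\tau+L}\le(N+2)\ln(1/\theta).
\]
Take expectations and apply~\eqref{eq:pot} with $\Psi(k)=\ln(k+1+L)$.
\end{proof}

\begin{prop}\label{prop:lower}
If $F=\emptyset$, then $\ent(n)=\Omega(n)$. If $F\ne\emptyset$, the following hold.
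\begin{itemize}
\item[(a)] If some tight class is blocked, $\ent(n)=\Omega(\sqrt n)$.
\item[(b)] If some tight flat class $C$ has $F_C=\emptyset$, $\ent(n)=\Omega(\log n)$.
\item[(c)] If $C\to D$ with $C$ tight and $D$ blocked, then $\ent(n)=\Omega(\sqrt{\log n/\log\log n})$ and $\mix(n)=\Omega(\log n/\log\log n)$.
\item[(d)] If some critical class $C$ has $F_C=\emptyset$, $\mix(n)\to\infty$.
\end{itemize}
\end{prop}
\begin{proof}
Except in (d), let $H$ be the larger of $1$ and the least cost of an SPE of $G^n$.

If $F=\emptyset$, take $\lambda\ge0$ with $\lambda\cdot q\le-1$ on $K$. By Lemma~\ref{lmm:step}(b), an admissible $\sigma$ of $G^n$ satisfies $-O(H)\le\lambda\cdot U(\sigma)\le-n$. So $H=\Omega(n)$.

(a) Lemmas~\ref{lmm:growth}(a) and~\ref{lmm:step}(c) give $n=O(H^2)$.

(b) Take $\lambda\ge0$ with $\lambda\cdot q\le-1$ on $K_C$. At a live history with $t$ rounds left,~\eqref{eq:w} gives
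\[
\E[t-\tau\mid h]\le-\lambda\cdot w\le O(\E[\tau\mid h]+H).
\]
Thus $t=O(\E[\tau\mid h]+H)$, and Lemma~\ref{lmm:growth}(b) applies with a constant $\theta$ and $L=O(H)$. Since $f_C(n)=O(H)$, we obtain $\ln n=O(H)$.

(c) Consider a live history for the class $C$ with $t$ rounds left. Coordinate $D$ vanishes on the nonempty set $F_C$. So Lemma~\ref{lmm:sep}(b) and~\eqref{eq:w} bound $w_D$, and hence $U_D(\sigma|h)$, above by $O(\E[\tau\mid h]+H)$. By Lemma~\ref{lmm:step}(b) the same bound holds for $f_D(t)$. Since $D$ is blocked, Lemma~\ref{lmm:growth}(a) now gives
\[
t\le O(H)\,(\E[\tau\mid h]+H).
\]
Lemma~\ref{lmm:growth}(b) therefore applies to $C$ with $1/\theta=O(H)$ and $L=O(H^2)$. Using $f_C(n)=O(H)$, we obtain $\ln n=O(H^2\ln(2H))$ for entropy and $\ln n=O(H\ln(2H))$ for mixing rounds. These imply the claimed bounds.

(d) Since $\mix$ is nondecreasing, suppose for contradiction that $\mix(n)\le H$ for all $n$. Use mixing rounds as the cost, so that $f_C(k)$ is defined for all $k$. In this paragraph constants need only be independent of $k$. Let $Z$ be the set of flat classes $C$ for which $f_C$ is bounded. By Lemma~\ref{lmm:step}(c), it contains all tight flat classes.

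Let $C\in Z$. The nondecreasing function $f_C$ converges, and $\tau$ is deterministic. So~\eqref{eq:rec} forces $\tau$ to stay bounded as $k\to\infty$. At the empty history,~\eqref{eq:w} gives
\[
U(\sigma)=w+O(1),\qquad w\in(k-\tau)K_C,\qquad w\ge-O(1).
\]
Any limit point of $w/(k-\tau)$ lies in $F_C$, so $F_C\ne\emptyset$. If $C\to D$, Lemma~\ref{lmm:sep}(b) gives $w_D\le O(1)$. Then $f_D(k)\le U_D(\sigma)+\mu H\le O(1)$, so $D\in Z$. Thus every critical class lies in $Z$ and has $F_C\ne\emptyset$, a contradiction.
\end{proof}

\section{Two-player games proofs}\label{app:two}
\begin{proof}[Proof of Theorem~\ref{thm:two}]
By~\eqref{eq:compare}, it suffices to prove lower bounds for $\ent$ and upper bounds for $\mix$. In an SPE, a nonresponsive player's continuation payoff depends only on the number of rounds left. Such a player therefore best responds after every history. By Lemma~\ref{lmm:round}, every prescribed profile $x$ has $\bar x\in P$ or $\chi(x)\ge\varepsilon_0$.

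\emph{Neither player is responsive.} Here (B) fails, $P$ is the set of pure Nash equilibria, and (A) says that $P\ne\emptyset$. If it holds, $\mix(n)=0$. Otherwise $\ent(n)\ge\varepsilon_0n$.

\emph{Exactly one player, say player~1, is responsive.} Again (B) fails. The set $P$ is nonempty. Let $s^*$ maximize $u_1$ on $P$, with value $\alpha$, and let $s^\circ$ minimize $b_1$ on $P$, with value $\beta$. Condition (A) says that $\alpha\ge\beta$.

Every profile $x$ prescribed by an SPE $\sigma$ has $u_1(x)\le\alpha+O(\chi(x))$ and $b_1(x)\ge\beta-O(\chi(x))$. Player~1 could best respond in every round, so
\[
n\beta-O(\chi(\sigma))\le U_1(\sigma)\le n\alpha+O(\chi(\sigma)).
\]
If $\alpha<\beta$, this gives $\ent(n)=\Omega(n)$.

Suppose that $\alpha\ge\beta$, and put $\delta=\alpha-u_1(s^\circ)\ge0$. If $\delta=0$, then $s^\circ$ is a pure Nash equilibrium and $\mix(n)=0$. Otherwise fix an integer $L\ge\Delta/\delta$. For $n\ge L\ell_0$, use a main phase of $n-L\ell_0$ rounds with a counter $a\in\{0,\dots,L\}$, initially $0$. If $a=0$, prescribe $s^*$. If $a>0$, prescribe $s^\circ$ and decrease $a$ by one. Whenever player~1 deviates, the next value of the counter is instead $L$. After the main phase, play $a$ blocks of $s^\circ$ and $L-a$ blocks of $s^*$ (Lemma~\ref{lmm:block}).

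With $k$ main rounds left, player~1's payoff is $k\alpha-a\delta$ plus a fixed constant. Omitting that constant, a one-shot deviation at $a>0$ yields at most $\beta+(k-1)\alpha-L\delta\le k\alpha-a\delta$. A deviation at $a=0$ gains at most $\Delta-L\delta\le0$. Player~2 best responds throughout the main phase and cannot affect the counter. This is an SPE with at most $L\ell_0$ mixing rounds.

\emph{Both players are responsive.} Now $P=S$. If the players are equivalent, a profile maximizing their common utility is a pure Nash equilibrium. Then $\mix(n)=0$ and (A) holds. Condition (B) would force $v_i=\max u_i$, hence $b_i\equiv v_i$ on $S$, hence $u_i$ constant. So (B) fails.

If they are not equivalent, the classes are the players. Normalize as in Section~\ref{sec:general}. Condition (A) says that $F\ne\emptyset$, and if it fails Proposition~\ref{prop:lower} gives $\Omega(n)$. Assume that it holds. If no tight player is flat, then (B) fails and there is no critical class, so Proposition~\ref{prop:upper}(d) gives $O(1)$.

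If some tight player is flat, Lemma~\ref{lmm:alone} shows that both players are tight, so $F=\{0\}$. For a flat player $i$, three properties are then equivalent: $i$ is blocked; $F_i=\emptyset$; and $u_{3-i}<0$ on $M_i$. Thus (B) holds exactly when some player is blocked. In that case Propositions~\ref{prop:upper}(a) and~\ref{prop:lower}(a) give $\Theta(\sqrt n)$. Otherwise every flat player has $F_i\ne\emptyset$, and Proposition~\ref{prop:upper}(d) gives $O(1)$.
\end{proof}

\section{Boundedly many deviations: proof}\label{app:depth}
\begin{proof}[Proof of Theorem~\ref{thm:depth}]
Three facts follow directly from the definitions. First, a concatenation of $d$-perfect profiles is $d$-perfect. Second, $d$-perfection implies $(d-1)$-perfection, so $F^{(d)}\subseteq F^{(d-1)}$ for $d\ge1$. Third, for $d\ge0$, a Nash equilibrium $\sigma$ is $d$-perfect exactly when $\sigma|s$ is $d$-perfect for each first outcome $s$ of positive probability and $(d-1)$-perfect for each other $s$. Below, ``rewardable'' means $d$-rewardable.

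\emph{Sufficiency.} We use induction on $d$. Let $p\in F^{(d)}$. For every player $i$ and every $k$, there is a $(d-1)$-perfect profile $\pi^{i,k}$ of $G^k$ with $O(1)$ mixing rounds and
\[
U_i^*(\pi^{i,k})\le kp_i+O(1).
\]
For $d=0$, repeat a pure profile with $b_i=v_i\le p_i$. For $d\ge1$, apply the induction hypothesis to $p\in F^{(d-1)}$.

For each rewardable player $i$, choose a pair $(\sigma^i,\hat\sigma^i)$ witnessing that $i$ is rewardable. Let $\delta>0$ be a lower bound on all the gaps $U_i(\sigma^i)-U_i^*(\hat\sigma^i)$. Let $\rho$ be the concatenation of $L$ copies of each $\sigma^i$. Obtain $\rho^i$ by replacing the copies of $\sigma^i$ with $\hat\sigma^i$. Then $\rho$ is $d$-perfect, $\rho^i$ is $(d-1)$-perfect, and $U_i^*(\rho^i)\le U_i(\rho)-L\delta$.

Let $s_1,s_2,\ldots\in P^{(d)}$ track $p$. Define $\omega_0=\rho$. For $k\ge1$, the profile $\omega_k$ first prescribes $s_k$. If a rewardable player $i$ is the only one to deviate, it continues with $\pi^{i,k-1}$ followed by $\rho^i$. Otherwise it continues with $\omega_{k-1}$.

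A player who is not rewardable best responds in the first $k$ rounds and cannot unilaterally alter what follows them. A rewardable player who first deviates in one of these rounds gains at most $O(1)-L\delta$ overall, where the $O(1)$ term is independent of $k$ and $L$. Deviations that begin during $\rho$ are unprofitable. So for a large constant $L$, every $\omega_k$ is a Nash equilibrium. By the third fact and induction on $k$, every $\omega_k$ is $d$-perfect. It has $O(1)$ mixing rounds and payoff $kp+O(1)$. For the finitely many $n$ smaller than the length of $\rho$, repeat a Nash equilibrium of $G$.

\emph{Necessity.} Let $\sigma$ be a $d$-perfect equilibrium of $G^n$, and let $\chi$ denote entropy. Let $h$ have positive probability, put $x=\sigma(h)$, and let $i$ be a player who is not rewardable. Since $\sigma|h$ is a Nash equilibrium,
\[
u_i(x)+\max_{s:\,x(s)>0}U_i(\sigma|hs)\ \ge\ U_i(\sigma|h)\ \ge\ b_i(x)+\min_{s\in S}U_i^*(\sigma|hs).
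\]
The profiles in the maximum are $d$-perfect, and those in the minimum are $(d-1)$-perfect. As $i$ is not rewardable, the maximum is at most the minimum. Hence $i$ best responds in $x$. By Lemma~\ref{lmm:round}, either $\bar x\in P^{(d)}$ or $\chi(x)\ge\varepsilon_0$.

Suppose that $F^{(d)}=\emptyset$. Lemma~\ref{lmm:sep}(a) gives $\lambda\ge0$ with $\lambda\cdot(u(s)-v)\le-1$ on $P^{(d)}$; take $\lambda=0$ if $P^{(d)}$ is empty. In both alternatives for $x$, we get $\lambda\cdot(u(x)-v)\le-1+O(\chi(x))$. Summing over the rounds and taking expectations,
\[
\lambda\cdot(U(\sigma)-nv)\le-n+O(\chi(\sigma)).
\]
On the other hand, every mixed profile $x$ has $b_i(x)\ge v_i-\Delta\chi(x)$. Each player could best respond in every round, so $U(\sigma)\ge nv-\Delta\chi(\sigma)$. Together these bounds give $n=O(\chi(\sigma))$.
\end{proof}

\section{General case proofs}\label{app:general}
\begin{proof}[Proof of Theorem~\ref{thm:general}]
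We use~\eqref{eq:compare} to pass between the two costs. Case (i) is the first statement of Proposition~\ref{prop:lower}. Case (ii) follows from Propositions~\ref{prop:upper}(a) and~\ref{prop:lower}(a), and case (iii) from Propositions~\ref{prop:upper}(b) and~\ref{prop:lower}(b). Case (v) is Proposition~\ref{prop:upper}(d). The first sentence of case (iv) follows from Propositions~\ref{prop:upper}(c) and~\ref{prop:lower}(d).

It remains to prove the claims about $m$ in case (iv). Let $D$ be a critical class with $F_D=\emptyset$. It is slack, because case (iii) does not apply. Since a critical class exists, there is a tight flat class. By Lemma~\ref{lmm:alone} there are at least two tight classes, so $m\ge3$.

If $m=3$, then $D$ is the only slack class. On a shortest path of arrows from a tight flat class to $D$, the predecessor $C$ of $D$ is therefore tight. Every $q\in K_D$ has $q_D=0$. If such a $q$ were nonnegative on the tight classes, it would lie in $F_D$. Hence $D$ is blocked, and Proposition~\ref{prop:lower}(c) gives both lower bounds.
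\end{proof}

\end{document}
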